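\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf The Spectral Gap Sets the Threshold Disparity\\ Needed for a Cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how heterogeneous the thresholds of a group must be for the continuous threshold model to exhibit a cascade, that is, a jump in its response to social sensitivity. The network is an arbitrary connected undirected graph, and the answer is governed by its spectral gap $\gamma$. On every network with a small gap, among thresholds that favor the innovation on average, the least disparity that produces a cascade is $\gamma^{3/2}$ up to universal constants. For symmetric networks with gap at least $\gamma$, where $\gamma\le 2/3$, we find in closed form the least disparity that can make the first pitchfork bifurcation subcritical. Two linked cliques are extremal. This follows from a sharp result that needs no symmetry: up to an explicit social sensitivity, the model has at most three equilibria, whatever the thresholds.
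\end{abstract}

\section{Introduction}
\label{intro}

In a threshold model, an agent adopts an innovation once enough of its neighbors have done so. Granovetter \cite{granovetter} observed that the outcome can change abruptly with the distribution of thresholds. How this distribution interacts with the network has been studied mostly for random thresholds \cite{watts,kempe}. Less is known when the graph is general and the thresholds are fixed.

Zhong and Leonard \cite{zl} introduced the continuous threshold model (CTM) to approach this question through bifurcation theory. They adapted it from the nonlinear consensus dynamics of Gray et al.\ \cite{gray}. For a chain of three all-to-all clusters, they showed that a disparity between thresholds can turn a supercritical pitchfork, which gives a contained response, into a subcritical one, which gives a cascade. Their condition comes from an exact reduction to three variables, and it does not say what happens on other networks.

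Results for general networks concern other regimes. Fontan and Altafini \cite{fontan} related the equilibria to the spectrum of the graph when all thresholds are neutral. Bizyaeva et al.\ \cite{bizyaeva} treated small inputs by unfolding the pitchfork, and Gupta et al.\ \cite{gupta} bounded the region in which such local reductions are valid. For related models, Boudourides \cite{boud} proved multistability of weakly coupled blocks and derived scaling laws for two blocks. Avram \cite{avram} showed that, once the dynamics cease to contract, a suitably chosen sigmoid produces any number of stable equilibria.

Two older lines of work are closer to ours. The equilibria of the CTM solve the mean-field equations of an Ising ferromagnet in a nonuniform field. On the complete graph, the change from supercritical to subcritical is the tricritical point of Aharony \cite{aharony}. For the equation $-\Delta v-rv+v^3=h$, Ruf \cite{ruf} and Church et al.\ \cite{cdt} used singularity theory to show that there are at most three solutions, for every $h$, when $r$ is close enough to the first eigenvalue. Theorem~\ref{thm:three} below is a result of this type. Its range is optimal, and its proof compares pairs of solutions directly.

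We make three contributions, none of which depends on the number of agents. Let $\gamma$ be the spectral gap of the network, and let $\epsilon$ be the largest distance of a threshold from $1/2$. First, for arbitrary thresholds there are at most three equilibria until the social sensitivity exceeds an explicit value $u^*$. Second, on a symmetric network the first pitchfork cannot be subcritical unless $\epsilon$ reaches an explicit value $\epsilon^*$. Both values are best possible for every $\gamma\le 2/3$. Third, on each individual network with a small gap, symmetric or not, the critical disparity is of order $\gamma^{3/2}$. So no cluster structure is needed for heterogeneity to produce a cascade.

Section~\ref{CTM} recalls the model and defines a cascade on a general network. Section~\ref{gap} introduces $u^*$ and $\epsilon^*$. Section~\ref{conditions} proves the three theorems. Section~\ref{example} shows that the constants are sharp and compares them with \cite{zl}.

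\section{Continuous Threshold Model}
\label{CTM}

Let $G$ be a connected graph on $N\ge2$ agents, with weights $a_{ij}=a_{ji}\ge0$ and degrees $d_i=\sum_j a_{ij}$. Agent $i$ has threshold $\mu_i$ and state $x_i\in\mathbb R$, and it is active if $x_i>0$. In the form analyzed in \cite{zl}, the CTM is
\begin{equation}
\dot x_i=-d_ix_i+u\sum_{j=1}^N a_{ij}\tanh x_j+d_i(1-2\mu_i).
\label{dyn}
\end{equation}
The social sensitivity $u\ge0$ varies slowly, and we treat it as a parameter.

Let $D=\diag(d_i)$, $P_{ij}=a_{ij}/d_i$ and $\pi_i=d_i/\sum_jd_j$. Products, functions and inequalities of vectors are taken entrywise. We write $\av f=\sum_i\pi_if_i$, $\|f\|_2^2=\av{f^2}$ and $\Var f=\av{f^2}-\av f^2$. The matrix $P$ is self-adjoint for the inner product $\av{fg}$. With $h_i=1-2\mu_i$, the \emph{disparity} and the \emph{root mean square disparity} are
\[
\epsilon=\tfrac12\|h\|_\infty,\qquad \epsilon_2=\tfrac12\|h\|_2\le\epsilon .
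\]

To a state $x$ we associate $s=\tanh x$ and $w=\cosh^2x=1/(1-s^2)$. The equilibria solve
\begin{equation}
x=uPs+h. \label{eq}
\end{equation}
They are the critical points of
\[
E(s)=\av{\Phi(s)-hs}-\tfrac u2\av{sPs},\qquad \Phi'=\artanh,
\]
whose Hessian is $L(x)=\diag(w)-uP$. Let $\nu(x)$ be the smallest eigenvalue of $L(x)$. For $u>0$ it is simple and has a positive eigenvector, by the Perron--Frobenius theorem. The Jacobian of (\ref{dyn}) is $-DL\diag(w)^{-1}$, and $DL$ is symmetric. So an equilibrium is linearly \emph{stable}, \emph{marginal} or \emph{unstable} according as $\nu>0$, $\nu=0$ or $\nu<0$.

The right side of (\ref{eq}) is bounded and order preserving in $x$. By monotone iteration there is a largest equilibrium $\hat x(u)$, and it lies above every \emph{subsolution}, i.e., every $x$ with $x\le uPs+h$. It is the state reached when the innovation is seeded strongly in all agents.

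We say that the response is \emph{contained} if $\hat x$ is continuous on $[0,\infty)$, and that there is a \emph{cascade} otherwise. A subcritical pitchfork at the first loss of stability, which is the cascade of \cite{zl}, makes $\hat x$ discontinuous (see Section~\ref{example}). Our definition also counts folds, the generic jumps in the absence of symmetry. If $\hat x(u)$ is stable for all $u$, it is a smooth attracting branch, which the group follows as $u$ slowly increases from zero.

The first lemma collects standard arguments for order-preserving and convex problems; see \cite{amann}.

\begin{lemma}
\label{lem:basic}
(a) The equilibrium $\hat x(u)$ is never unstable. The map $\hat x$ is continuous at every $u$ where $\hat x(u)$ is stable or is the only equilibrium.

(b) If $0<\tau<1$ and $\|h\|_\infty\le\frac23\tau^3$, then $\hat x(u)$ is positive and stable for all $u\ge1/(1-\tau^2)$.

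(c) Let $x>0$ be an equilibrium at $u>0$ that is not unstable. Then $x=\hat x(u)$. If $x$ is marginal, then there is no nonnegative equilibrium at any $u'<u$.
\end{lemma}

\begin{proof}
In (a) and (c), let $\phi>0$ satisfy $L\phi=\nu\phi$ at the equilibrium in question.

(a) If $\nu<0$, then $\artanh(s+\eta\phi)$ is a larger subsolution for small $\eta>0$, which is impossible. Every limit point of $\hat x(u')$ as $u'\to u$ is an equilibrium at $u$, so it is at most $\hat x(u)$. This settles the case of a unique equilibrium. If $\hat x(u)$ is stable, the implicit function theorem continues it to nearby $u'$, which gives the reverse inequality.

(b) Write $u=1/(1-q^2)$ with $q\ge\tau$. By the power series, $uq-\artanh q>\frac23q^3$. So the constant $\artanh q$ is a strict subsolution. Hence $\hat x>\artanh q$, so $w>u$ and $L$ is positive definite.

(c) Let $x'\ge0$ be an equilibrium at $u'\le u$, and put $c=x'-x-w(s'-s)$. Since $\artanh$ is strictly convex on $[0,1)$, we have $c\ge0$, with $c=0$ only if $x'=x$. Subtracting the two equations and pairing with $\phi$ gives
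\[
\nu\av{\phi(s'-s)}+\av{\phi c}=(u'-u)\av{\phi Ps'}\le0 .
\]
Taking $u'=u$ and $x'=\hat x(u)$ gives $c=0$. If $\nu=0$ and $u'<u$, then again $c=0$. So $s'=s>0$ and the right side is negative, a contradiction.
\end{proof}

\section{Networks with a Given Spectral Gap}
\label{gap}

Let $\lambda_2$ be the second largest eigenvalue of $P$. Fix $\lambda\in[\frac13,1)$ with $\lambda_2\le\lambda$, and put $\gamma=1-\lambda$. Every network is covered by the choice $\lambda=\max(\lambda_2,\frac13)$. For all $f$,
\begin{equation}
\av{fPf}\le\av f^2+\lambda\Var f. \label{poincare}
\end{equation}
Our two critical values are
\begin{equation}
u^*=\frac1{1-t^2},\qquad
\epsilon^*=\frac12\Big(\artanh t-\frac{\lambda t}{1-t^2}\Big),
\label{star}
\end{equation}
where
\[
t=\sqrt{\frac{1-\lambda}{3(1+\lambda)}} .
\]
Thus $u^*=1+\gamma/(2+4\lambda)$, and $\epsilon^*\sim\frac{2\sqrt6}{27}\gamma^{3/2}$ as $\gamma\to0$.

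In computations we write $U=u^*$, $k=\lambda U$ and $\theta=3\lambda/(2U)$. Then
\begin{equation}
U\le1+\tfrac3{10}\gamma\le\tfrac65,\quad \theta\ge\tfrac5{12},\quad 1+\lambda-2k=\tfrac23U\gamma .
\label{consts}
\end{equation}
In particular $k<1$. We also need, for $y>0$,
\begin{equation}
1+\tfrac23y^2\le y^2\coth^2y\le1+\tfrac23y^2+\tfrac1{15}y^4 .
\label{coth}
\end{equation}
To see this, write $y^2\coth^2y=y^2+1/\Sigma$, where $\Sigma=\sinh^2y/y^2=1+\frac13y^2+\frac2{45}y^4+\cdots$. The coefficients are positive, and each is at most a third of the preceding one, so $(1-\frac13y^2)\Sigma\le1$. Keeping three terms of $\Sigma$ gives $(1-\frac13y^2+\frac1{15}y^4)\Sigma\ge1$.

By (\ref{consts}), $U^2<1+\frac23\gamma$. So (\ref{coth}) gives
\begin{equation}
\beta^*:=\sqrt\gamma-U\tanh\sqrt\gamma>0. \label{beta}
\end{equation}

We consider two classes of thresholds. They are \emph{balanced} if there is a weight-preserving involution $\sigma$ of the agents with $h\circ\sigma=-h$. This is the $Z_2$ symmetry of \cite{zl}. The mirror map $x\mapsto-x\circ\sigma$ then sends equilibria to equilibria and preserves $\nu$. An equilibrium fixed by it is called \emph{neutral}.

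The thresholds are \emph{favorable} if
\[
\epsilon>0\quad\text{and}\quad\av\mu\le\tfrac12-\tfrac14\epsilon ,
\]
that is, if $\av h\ge\frac14\|h\|_\infty>0$. This class makes sense on every network. Some such condition is needed to isolate the effect of heterogeneity, since any common threshold above $1/2$ already makes $\hat x$ jump.

\begin{lemma}
\label{lem:reduce}
Let $0<u<1/\lambda$.

(a) Any two distinct equilibria are strictly ordered.

(b) Between two stable equilibria lies one that is not stable.

(c) Balanced thresholds have exactly one neutral equilibrium $y(u)$.
\end{lemma}

\begin{proof}
(a) The difference $s-s'$ lies in the kernel of $\diag(\tilde w)-uP$, where the entries $\tilde w_i\ge1$ are divided differences of $\artanh$. By (\ref{poincare}), this matrix is positive definite on the hyperplane $\av f=0$. So zero is its smallest eigenvalue, and $s-s'$ has a strict sign.

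(b) For the same reason, the Hessian of $E$ is positive definite along each slice $\av s=z$, $|z|<1$. Since $\Phi'(\pm1)=\pm\infty$, each slice has a unique interior minimizer, which is smooth in $z$. Let $V(z)$ be the minimum. Equilibria correspond to critical points of $V$, and stable ones give strict local minima. Between two of these, $V$ has a local maximum.

(c) Vectors with $s\circ\sigma=-s$ have mean zero. So $E$ restricted to them is strictly convex and has exactly one critical point. The gradient of $E$ there has the same symmetry, so it vanishes.
\end{proof}

\section{Conditions for Cascade}
\label{conditions}

At a subcritical pitchfork two unstable equilibria coexist. We show that this cannot happen for $u\le u^*$. We average the stability forms of the two equilibria and use the spectral gap to eliminate the difference of their eigenvectors. One form remains. It is positive because a concave function of the difference of the two equilibria is a strict supersolution. That function is
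\[
g(y)=\frac{y}{\sqrt{1+c_1y^2+c_2y^4}},
\]
\[
c_1=\frac{4U^2(1+\theta)}{3\gamma},\qquad c_2=\frac{16}{15}U^4 .
\]
We have $g'=(1-c_2y^4)(1+c_1y^2+c_2y^4)^{-3/2}$ and $\frac{16}{15}\gamma^2<1$. So $g$ is increasing and concave on $[0,\sqrt\gamma/U]$.

\begin{lemma}
\label{lem:point}
Let $x_+>x_-$ be real numbers. Put $m=\frac12(x_+-x_-)$ and $\delta=\frac12(s_+-s_-)$, and define $W\ge1$ by
\begin{equation}
\frac2{W-k}=\frac1{w_+-k}+\frac1{w_--k}. \label{W}
\end{equation}
If $m\le\sqrt\gamma$, then $U\delta<\sqrt\gamma$ and $Ug(m/U)<Wg(\delta)$.
\end{lemma}

\begin{proof}
The first claim follows from $\delta\le\tanh m$ and (\ref{beta}). Put
\[
X=\delta^2,\quad\alpha=1/W,\quad b=U\alpha,\quad z=k\alpha=\lambda b .
\]

\emph{Step 1: reduction to an algebraic inequality.} After squaring and inverting, the second claim reads
\[
\alpha^2\Big(\frac1X+c_1+c_2X\Big)<\frac1{m^2}+\frac{c_1}{U^2}+\frac{16}{15}m^2 .
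\]
Let $e=1-s_+s_-$, so that $\coth2m=e/(2\delta)$. By (\ref{coth}) with $y=2m$, we have $m^{-2}+\frac{16}{15}m^2\ge e^2/X-\frac83$. So it suffices to prove
\begin{equation}
\frac{e^2-\alpha^2}X-\frac83+\frac{c_1}{U^2}(1-b^2)>\frac{16}{15}U^2b^2X .
\label{goal}
\end{equation}

\emph{Step 2: the left side is a sum of two nonnegative terms.} Let $\bar s=\frac12(s_++s_-)$, $C=1-k+k(\bar s^2+X)$ and $j=k\bar s^2/C$. Equation (\ref{W}) says that $1-z$ is the harmonic mean of the numbers $1-k/w_\pm=C\pm2k\bar s\delta$. Hence
\[
1-z=C-4kXj,\qquad \alpha=1-\bar s^2-X+4Xj .
\]
Put $J=1-2j$. Since $e=1-\bar s^2+X$ and $C(1-j)=1-k+kX$, we obtain
\[
e=\alpha+2XJ,\quad(1-z)(1+J)=2(1-k)+2kXJ^2 .
\]
The second identity can be written as
\[
J=J_0+\frac{2kXJ^2}{1-z},\qquad J_0=\frac{1-2k+z}{1-z}.
\]
Now $(e^2-\alpha^2)/X=4\alpha J+4XJ^2$. So the left side of (\ref{goal}) equals
\begin{equation}
F+4XJ^2\,\frac{1+z}{1-z}, \label{sum}
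\end{equation}
where $F=4\alpha J_0-\frac83+c_1(1-b^2)/U^2$. The identity in (\ref{consts}) gives
\[
4\alpha J_0-\frac83=\frac{8(b-1)(1+\theta b)}{3(1-z)} .
\]
Inserting $c_1$, we find
\[
F=\frac{4(1-b)^2M}{3\gamma(1-z)},\qquad M=(1+\theta)(1+z)-2\gamma .
\]
Since $1+\theta-2\gamma\ge\frac1{12}$, we have $F\ge0$, and $M/z^2$ is decreasing in $z$.

\emph{Step 3: one of the two terms is large enough.} Let $z_0=(4\lambda-1)/3$, so that $1-z_0=\frac43\gamma$. We will use $\gamma(4\lambda-1)\le\frac9{16}$.

Suppose first that $z\le z_0$. Then $v=(1-z)/\gamma\ge\frac43$, and
\[
F=\frac{4(v-1)^2M}{3\lambda^2v}\ge\frac M{9\lambda^2}=\frac{Mb^2}{9z^2}.
\]
At $z=z_0$, since $\lambda\ge\frac13$,
\[
M\ge\tfrac1{18}(70\lambda-19)>\tfrac35(4\lambda-1)\ge\tfrac{48}5\gamma z_0^2 .
\]
So $M/z^2>\frac{48}5\gamma$ for $z\le z_0$, and $F>\frac{16}{15}\gamma b^2$. This gives (\ref{goal}), because $U^2X<\gamma$.

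Now let $z\ge z_0$. The function $J_0$ increases with $z$. It equals $(2U-1)/4$ at $z_0$ and $2U/3$ at $\lambda$. Thus $J\ge J_0>0$, and by (\ref{sum}) it suffices to show
\[
R:=\frac{J_0^2}{U^2b^2}\cdot\frac{1+z}{1-z}>\frac4{15}.
\]

If $b\ge1$, then $J_0\ge\frac23U$, $z\ge\frac13$ and $b\le\frac65$. So $R\ge\frac{50}{81}$.

If $b\le1$ and $k\le\frac12$, then $1-2k+z\ge b(1-2k+\lambda)=\frac23U\gamma b$. So
\[
R\ge\frac{4\gamma^2}{9(1-z)^3}\ge\frac3{16\gamma}\ge\frac9{32}>\frac4{15}.
\]

If $k\ge\frac12$, then $J_0/z$, and hence $R$, increases with $z$. At $z_0$,
\[
R=\frac{\lambda^2(2+\lambda)^2(1+2\lambda)}{8(1+\lambda)^2\gamma(4\lambda-1)^2}
\ge\frac{(2+\lambda)^2(1+2\lambda)}{18(1+\lambda)^2},
\]
where we used $4\lambda-1\le4\lambda^2$. This exceeds $\frac4{15}$ exactly when $10\lambda^3+21\lambda^2+12\lambda>4$, which holds for $\lambda\ge\frac13$.
\end{proof}

\begin{proposition}
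\label{prop:pair}
Let $0<u\le u^*$, and let $x_+\ge x_-$ be distinct vectors. Put $m=\frac12(x_+-x_-)$ and $\delta=\frac12(s_+-s_-)$. If
\[
0\le m-uP\delta\le\beta^*,
\]
then $\nu(x_+)>0$ or $\nu(x_-)>0$.
\end{proposition}

\begin{proof}
If $m$ vanishes at an agent, it vanishes at all neighbors of that agent. So $m>0$. The largest entry $y$ of $m$ satisfies $y-U\tanh y\le\beta^*$. The left side is convex for $y\ge0$, vanishes at $0$, and equals $\beta^*>0$ at $\sqrt\gamma$. Hence $m\le\sqrt\gamma$.

Define $W$ entrywise by (\ref{W}). Jensen's inequality, concavity with $g(0)=0$, monotonicity and Lemma~\ref{lem:point} give in turn
\begin{align*}
uPg(\delta)&\le ug(P\delta)\le Ug(uP\delta/U)\\
&\le Ug(m/U)<Wg(\delta).
\end{align*}
So $K=\diag(W)-uP$ maps the positive vector $g(\delta)$ to a positive vector. Pairing with the positive eigenvector of its smallest eigenvalue shows that $K$ is positive definite.

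Let $L(x_\pm)\phi_\pm=\nu(x_\pm)\phi_\pm$ with $\phi_\pm>0$ and $\av{\phi_\pm}=1$. Write $\phi_\pm=p\pm q$, so that $\av q=0$ and $p>0$. By Cauchy--Schwarz and (\ref{W}),
\[
\tfrac12\big[(w_+-k)\phi_+^2+(w_--k)\phi_-^2\big]\ge(W-k)p^2 .
\]
Equivalently, $\frac12(w_+\phi_+^2+w_-\phi_-^2)\ge Wp^2+kq^2$. By (\ref{poincare}), $u\av{qPq}\le k\av{q^2}$. Therefore
\[
\tfrac12\big[\nu(x_+)\av{\phi_+^2}+\nu(x_-)\av{\phi_-^2}\big]\ge\av{pKp}>0 .\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:three}
Let $u\le u^*$. For every network with $\lambda_2\le\lambda$ and every choice of thresholds, the CTM has at most three equilibria. At most two of them are stable, and at most one is not stable.
\end{theorem}

\begin{proof}
The case $u=0$ is trivial. Otherwise, two distinct equilibria are ordered by Lemma~\ref{lem:reduce}(a), and they satisfy $m=uP\delta$. By Proposition~\ref{prop:pair}, one of them is stable. So at most one equilibrium is not stable. By Lemma~\ref{lem:reduce}(b), three stable equilibria would give two that are not.
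\end{proof}

We next treat the question of \cite{zl} on every symmetric network.

\begin{theorem}
\label{thm:sharp}
Consider balanced thresholds on a network with $\lambda_2\le\lambda$.

(i) For $u\le u^*$, either $y(u)$ is the only equilibrium, or it is not stable and there are exactly two others, both stable. So no subcritical pitchfork occurs in this range, and $\hat x$ is continuous on $[0,u^*]$.

(ii) If $\epsilon_2<\epsilon^*$, then $y(u^*)$ is unstable. So the neutral state first loses stability within the range covered by (i).

(iii) If a cue $\beta\ne0$ with $0\le\beta\le\beta^*$ is added to $h$, then $\hat x(u)$ is stable for all $u\le u^*$.

(iv) If $\epsilon\le\epsilon^*/8$, then the response is contained for all $u$.
\end{theorem}

\begin{proof}
(i) The mirror image of $\hat x$ is the smallest equilibrium. If the two coincide, the equilibrium is unique. Otherwise they have the same $\nu$, so both are stable by Theorem~\ref{thm:three}. The only other equilibrium is $y(u)$, and it is not stable. Continuity follows from Lemma~\ref{lem:basic}(a).

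(ii) Let $y=y(U)$, $s=\tanh y$, $y_*=\artanh t$ and $\eta=2\epsilon^*/t=y_*/t-k>0$. Pair (\ref{eq}) with $s$. Since $\av s=0$,
\[
\av{ys}-k\av{s^2}\le\av{hs}\le\frac{\|h\|_2^2}{2\eta}+\frac\eta2\av{s^2}.
\]
Let $\Psi(\xi)=\xi\tanh\xi-(k+\frac\eta2)\tanh^2\xi$. Then $\Psi(y_*)=(2\epsilon^*)^2/(2\eta)$, so $\av{\Psi(y)}<\Psi(y_*)$. The even function $\Psi(\xi)-\gamma\log\cosh\xi$ has derivative
\[
\frac{\tanh\xi}{\cosh^2\xi}\big[\lambda\cosh^2\xi+\xi\coth\xi-2k-\eta\big].
\]
The bracket increases for $\xi>0$ and vanishes at $y_*$. So this function is smallest at $\pm y_*$. It follows that $\av{\log\cosh y}<\log\cosh y_*$, that is, $\av{\log w}<\log U$. For $f=w^{-1/2}$, Jensen's inequality with the weights $\pi_iP_{ij}$ gives
\[
\av{fLf}=1-U\av{fPf}\le1-Ue^{-\av{\log w}}<0 .
\]

(iii) We may assume $u>0$. Let $x_+$ be the largest equilibrium for $h+\beta$. Its mirror image $x_-$ is an equilibrium for $h-\beta\circ\sigma$. So it is a subsolution for $h+\beta$, and $x_-\le x_+$. Also $m-uP\delta=\frac12(\beta+\beta\circ\sigma)\ne0$, so $x_-\ne x_+$ and Proposition~\ref{prop:pair} applies. Finally, $\nu(x_+)=\nu(x_-)$.

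(iv) We have $\gamma U=3(1+\lambda)Ut^2\le6t^2$. Hence
\[
2\epsilon^*=\gamma Ut-(Ut-\artanh t)\le6t^3-\tfrac23t^3=\tfrac{16}3t^3 .
\]
So $\|h\|_\infty\le\frac23t^3$, and Lemma~\ref{lem:basic}(a),(b) cover $u\ge u^*$.
\end{proof}

Our last theorem shows that $\gamma^{3/2}$ is the right order on each individual network. Let $\epsilon_c(G)$ be the infimum of $\epsilon$ over all favorable thresholds in $[0,1]$ that produce a cascade on $G$.

\begin{theorem}
\label{thm:law}
Every connected network with $\gamma=1-\lambda_2\le\frac1{500}$ satisfies
\[
\tfrac1{3000}\,\gamma^{3/2}\le\epsilon_c(G)\le4200\,\gamma^{3/2}.
\]
More precisely, the following hold.

(i) On any network with $\lambda_2\le\lambda$, let the thresholds be favorable with $\epsilon\le\gamma^{3/2}/3000$. Then $\hat x(u)$ is stable for all $u\ge0$, and it is positive for $u\ge1+\gamma/99$.

(ii) Let $\gamma=1-\lambda_2\le\frac1{500}$ and $u_1=1+25\gamma$. There are favorable thresholds in $[0,1]$, with $\epsilon\le4200\gamma^{3/2}$, such that $\hat x(u_1)\ge\sqrt\gamma/3$, while every equilibrium at $u<u_1$ has a negative entry. Moreover, no continuous path $u\mapsto x(u)$ of stable or marginal equilibria leads from $u=0$ to a state in which all agents are active.
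\end{theorem}

\begin{proof}
(i) Let $H=\|h\|_\infty$ and $\tau=\sqrt\gamma/10$, so that $H\le\frac23\tau^3$. Let $u_0=1/(1-\tau^2)$. Then $u_0-1\le1.01\tau^2\le\gamma/99$. Lemma~\ref{lem:basic}(b) covers $u\ge u_0$.

Let $x$ be an equilibrium at $u\le u_0$, and put $S=\|s\|_\infty$. By (\ref{eq}), $\frac13S^3\le1.01\tau^2S+\frac23\tau^3$. Hence $S^2\le5\tau^2=\gamma/20\le\frac1{30}$. Pairing (\ref{eq}) with $s-\av s$, and using $\artanh'\ge1$ and (\ref{poincare}), gives $(1-u\lambda)\sqrt{\Var s}\le H$. Since $1-u\lambda\ge\frac{98}{99}\gamma$,
\[
\rho:=\frac{S^2}{1-S^2}\sqrt{\Var s}<\frac H{16}.
\]
Each $x_i$ lies between $s_i$ and $w_is_i$, and $w_i-1\le S^2/(1-S^2)$.

We claim that if $\av s\ge0$, then $\av s>0$ and $x$ is not marginal. If $\av s=0$, then $H/4\le\av h=\av{x-s}\le\rho$, which is false. Suppose next that $L\phi=0$ with $\phi>0$ and $\av\phi=1$. Then
\[
1+\Var\phi\le u\av{\phi P\phi}\le u(1+\lambda\Var\phi),
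\]
so $\Var\phi\le\frac1{98}$. Therefore $\av{\phi h}\ge\frac H4-\frac H9>\frac H8$. On the other hand, $\av{\phi h}=\av{\phi(x-ws)}$. The entry $x_i-w_is_i$ is positive only where $s_i<0$, and there $|s_i|\le|s_i-\av s|$. So $\av{\phi h}\le\|\phi\|_2\,\rho<\frac H8$. This proves the claim.

Consider the set of $u\in[0,u_0]$ that have an equilibrium with $\av s\ge0$. It is closed. It is open by the claim and the implicit function theorem. It contains $0$, since $\av{\tanh h}\ge\frac H4-\frac{H^3}3>0$. So it is the whole interval, and $\av{\tanh\hat x}\ge0$ throughout. By the claim and Lemma~\ref{lem:basic}(a), $\hat x$ is stable.

(ii) We construct thresholds with a positive marginal equilibrium at $u_1$. Let $P\psi=\lambda\psi$ with $\psi\ne0$, and choose the sign so that $\Omega=\{i:\psi_i>0\}$ has $\pi(\Omega)\le\frac12$. The restriction $P_\Omega$ of $P$ to $\Omega$ satisfies $P_\Omega\psi\ge\lambda\psi$ there. So its largest eigenvalue is some $\lambda'\ge\lambda$. Let $f\ge0$ be a corresponding eigenvector, extended by zero, with $\|f\|_2=1$. Then $fPf=\lambda'f^2$.

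Put $r=25\gamma$, $S=\sqrt{30r}$ and $s_0=\sqrt\gamma/3$. For $c\in[s_0,4S]$, let the vector $T$ equal $c$ on $\Omega$ and $4S$ elsewhere. Consider
\begin{equation}
\artanh s=u_1Ps+3r(T-s). \label{design}
\end{equation}
Since $1+3r>u_1$, this is the critical point equation of a function with positive definite Hessian. It has a unique solution in $(-1,1)^N$, which is continuous in $c$.

The increasing function $\artanh\xi-\xi+2r\xi$ is at most $12rS$ at the largest entry of $s$. It is at least $3rs_0$ at the smallest entry. Since $S^2=30r$ and $\artanh s_0-s_0<rs_0$, this gives $s_0\le s\le S$.

Define $h=3r(T-s)$. Then $x=\artanh s\ge s_0$ is an equilibrium at $u_1$, and
\[
\|h\|_\infty\le12rS,\qquad\av h\ge3r(2S-S)=3rS .
\]
So the thresholds are favorable, and $\epsilon\le6rS<4200\gamma^{3/2}<\frac12$.

For $c=4S$, the vector $s$ is constant and $h>0$. Then $w>x/s>u_1$, so $x$ is stable.

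For $c=s_0$, let $q=\av{f^2s^2}$. We have
\begin{align*}
\av{f^2sPs}&=\av{fsP(fs)}+\tfrac12\sum_{i,j}\pi_iP_{ij}s_is_j(f_i-f_j)^2\\
&\le q+S^2\gamma .
\end{align*}
Pairing (\ref{design}) with $f^2s$ therefore gives
\[
2rq\le u_1S^2\gamma+3rs_0\sqrt q .
\]
As $u_1\le1.05$, this implies $2q\le31.5\gamma+\sqrt{\gamma q}$, so $q\le20\gamma$. Let $\tilde f=(1-s^2)f$. From $(1-s_i^2)(1-s_j^2)\ge1-s_i^2-s_j^2$ we get $\av{\tilde fP\tilde f}\ge\lambda(1-2q)$. Hence
\begin{align*}
\av{\tilde fL\tilde f}&\le q-(u_1\lambda-1)(1-2q)\\
&\le20\gamma-23\gamma\cdot0.92<0,
\end{align*}
and $x$ is unstable.

So $x$ is marginal for some $c$. Fix the corresponding $h$. By Lemma~\ref{lem:basic}(c), $x=\hat x(u_1)$, and every equilibrium at $u<u_1$ has a negative entry. Thus $\hat x$ jumps at $u_1$.

Finally, take a continuous path $x(u)$ of stable or marginal equilibria that starts at $u=0$. The set on which $x(u)>0$ is open. On this set $u\ge u_1$, so $x$ is a subsolution, and Lemma~\ref{lem:basic}(c) gives $x(u)=\hat x(u)\ge x$. So the set is also closed. It omits $0$, so it is empty.
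\end{proof}

\begin{remark}
By Theorem~\ref{thm:law}, the critical disparity is of order $N^{-3}$ on a large ring and $N^{-3/2}$ on a large square torus. It stays bounded away from zero on expanders. The numerical constants have not been optimized.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:law}(ii), full adoption can be reached only through a jump, and it is lost through a jump when $u$ falls below $u_1$. We do not claim that increasing $u$ triggers the upward jump without a seed. The jump is measured in the maximum norm, so it may be concentrated on a small community. We also leave open whether $\epsilon^*/8$ can be replaced by $\epsilon^*$ in Theorem~\ref{thm:sharp}(iv).
\end{remark}

\section{An example}
\label{example}

Take two cliques of $n$ agents. Link each agent to the other clique by edges of total weight $d$, where $0<d\le(n-1)/2$. On vectors that are constant on each clique, $P$ has eigenvalues $1$ and
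\[
\lambda=\frac{n-1-d}{n-1+d}.
\]
The other eigenvalues are at most $(d-1)/(n-1+d)$, so $\lambda_2=\lambda$. Every $\lambda\in[\frac13,1)$ occurs, and every rational one occurs for an unweighted graph. Give the two cliques the thresholds $\frac12-\epsilon$ and $\frac12+\epsilon$, so that $\epsilon_2=\epsilon$. Let $\chi(q)=\artanh q-\lambda q/(1-q^2)$.

\begin{proposition}
\label{prop:two}
Let $t<q<\sqrt3\,t$, $2\epsilon=\chi(q)$ and $u_c=1/(1-q^2)$. The neutral state is stable for $u<u_c$, and it loses stability at $u_c$ in a subcritical pitchfork. There are at least five equilibria for $u$ slightly below $u_c$, and there is a cascade.
\end{proposition}

\begin{proof}
On states with $s=z\pm p$ on the two cliques,
\[
E=\tfrac12\big[\Phi(p+z)+\Phi(p-z)\big]-\tfrac u2(z^2+\lambda p^2)-2\epsilon p .
\]
The neutral state has $z=0$ and $\artanh p-u\lambda p=2\epsilon$. We have $\chi'>0$ on $(0,\sqrt3\,t)$, so $\epsilon>0$ and $p'(u)>0$ for $u<1/\lambda$. Also $u_c<1/\lambda$ and $p(u_c)=q$. At the neutral state $\nu=1/(1-p^2)-u$, with a constant eigenvector, and $\lambda p\nu=\chi(q)-\chi(p)$. So $\nu$ is positive for $u<u_c$ and crosses zero transversally at $u_c$.

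At $u_c$, eliminate $p$ by minimizing $E$. The result is even in $z$, and its quartic coefficient is
\[
\frac1{24}\Big[\Phi''''(q)-\frac{3\Phi'''(q)^2}{u_c\gamma}\Big]=\frac{u_c^3}{12}\Big(1-\frac{q^2}{t^2}\Big)<0 .
\]
So the pitchfork is subcritical. Just below $u_c$, two unstable equilibria flank the stable neutral one. By Lemma~\ref{lem:basic}(a), $\hat x$ and its mirror image are two more.

If $\hat x$ were continuous, the set of $u\in[0,u_c)$ with $\hat x(u)=y(u)$ would be closed. It would also be open, because $y(u)$ is stable. It contains $0$, so it would be the whole interval, a contradiction.
\end{proof}

As $q$ decreases to $t$, $u_c$ decreases to $u^*$ and $\epsilon$ decreases to $\epsilon^*$. So $u^*$ cannot be increased in Theorem~\ref{thm:three}. Together with Theorem~\ref{thm:sharp}, this also shows that, over all balanced thresholds on all networks with $\lambda_2\le\lambda$, \emph{the infimum of the disparities for which the first bifurcation is a subcritical pitchfork is exactly $\epsilon^*$}. This holds for both $\epsilon$ and $\epsilon_2$.

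Some lower bound on $\lambda$ is needed. A star has $\lambda_2=0$, for which (\ref{star}) would give $u^*=\frac32$. Give the hub the threshold $\frac12$, and split the leaves evenly between $\frac12\pm\epsilon$. Eliminating the leaves gives a scalar fixed point equation for the hub. It has a pitchfork at $u=\cosh2\epsilon$ with cubic coefficient $\frac23(u^2-2)$. This pitchfork is subcritical as soon as $u>\sqrt2$.

Finally, consider the three-cluster network simulated in \cite{zl}, with $11$ agents and $4$ in each end cluster. It has $\lambda_2=\frac12$, so $u^*=\frac98$ and $\epsilon^*=\frac14\log2-\frac3{32}\approx0.0795$. The end clusters carry $\frac8{13}$ of the total degree, so $\epsilon_2=\epsilon\sqrt{8/13}$. From these two numbers alone, Theorem~\ref{thm:sharp} shows that the first pitchfork is not subcritical for $\epsilon\le0.101$. The transition computed in \cite{zl} is at $\epsilon=0.11$.

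\end{document}
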